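\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ga}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Risk}{\mathrm{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SEP}{\mathsf{SEP}}
\newcommand{\Or}{\mathsf{O}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\conv}{\mathsf{conv}}
\newcommand{\ind}{\mathbf{1}}
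\DeclareMathOperator*{\Ex}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}

\title{\bf Agnostically Learning Adversarially Robust Halfspaces\\ in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider distribution-independent agnostic learning of adversarially robust halfspaces when perturbations are measured in an arbitrary norm, known only through a separation oracle. Let the data lie in the unit ball, and let $\OPT$ be the least robust risk of a halfspace at radius $\gamma$. We give an improper learner whose robust risk at radius $(1-\nu)\gamma$ is at most $\frac{1+\xi}{\nu}\OPT+\eps$. It runs in time $d^{O(1/(\xi\nu\gamma))}\poly(1/\eps)$, which is polynomial for every norm when $\gamma,\nu,\xi$ are constants. Two unconditional oracle lower bounds show that this is essentially the best possible guarantee. No learner with polynomially many samples and oracle calls has approximation ratio below $\frac1\nu-1$. For proper learners the optimal ratio is exactly $\frac{1+\gamma}{\nu\gamma}$, and improving on it takes $2^{\Omega(d)}$ oracle calls.
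\end{abstract}

\section{Introduction}

An accurate predictor can often be fooled by a small change to its input \cite{BCM13,SZS14}. Which changes count as small depends on the application. They may be measured by an $\ell_p$ norm, a matrix norm or a transportation cost, or by several of these together. One would therefore like robust learning algorithms that do not rely on the geometry of a particular threat model.

In this paper we study this question for halfspaces $h_w(x)=\sign(\ip{w,x})$, $w\in\R^d$. An adversary may replace a test point $x$ by any point of a set $\U(x)$. Given i.i.d.\ examples from an unknown distribution $\D$, the learner seeks a predictor $h$ of small robust risk
\[
\Pr_{(x,y)\sim\D}\big[\exists z\in\U(x):\ h(z)\neq y\big].
\]

Montasser, Goel, Diakonikolas and Srebro \cite{MGDS20} asked for which perturbation sets, and under which kinds of noise, this can be done efficiently. In the absence of noise they gave an answer that is independent of geometry: a separation oracle for $\U$ suffices. In particular, they learn robustly with respect to every efficiently computable norm. Their algorithm for random label noise is for $\ell_p$ perturbations, and they left stronger noise models, including agnostic noise, open.

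In the agnostic model, efficient algorithms need two relaxations \cite{DKM19,DKM20}. The data lie in the unit ball, and the benchmark $\OPT_\gamma$ is the least robust risk of a halfspace at radius $\gamma$. The learner is evaluated at the smaller radius $(1-\nu)\gamma$, and its risk may be $\alpha\cdot\OPT_\gamma+\eps$ for an approximation ratio $\alpha\geq1$. Minimizing the hinge loss gives $\alpha=\frac{1+\gamma}{\nu\gamma}$ in every norm. This says nothing once $\OPT_\gamma$ exceeds $\nu\gamma$, so it is weakest for the small perturbations that motivate the subject.

Diakonikolas, Kane and Manurangsi \cite{DKM20} obtained a ratio independent of $\gamma$ for $\ell_p$ norms with $p\geq2$, in polynomial time for every constant $\gamma$. Their running time is exponential in the mistake bound of an online learner, so their method does depend on geometry. Already in $\ell_1$ the $d$ basis vectors are shattered with margin one, and the mistake bound is at least $d$. This leaves a basic question: \emph{is a separation oracle still enough when the noise is agnostic?}

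We show that it is, provided that the learner may output something other than a halfspace. We also determine, up to an additive $1$, the best approximation ratio that a separation oracle allows.

\paragraph{Main Contributions} For constants $\gamma$ and $\nu$, we prove the following.
\begin{enumerate}
\item For every norm with a separation oracle, every ratio $\alpha>1/\nu$ is achievable in polynomial time by an improper learner (Theorem~\ref{thm:main}). For example, at radius $\gamma/2$ we obtain robust risk $2.01\,\OPT_\gamma+\eps$ in time $d^{O(1/\gamma)}\poly(1/\eps)$.
\item Improper learning is necessary. A proper learner needs $2^{\Omega(d)}$ oracle calls to improve on the ratio $\frac{1+\gamma}{\nu\gamma}$ of the hinge loss (Theorem~\ref{thm:proper}).
\item For $\gamma\leq1/3$, every ratio $\alpha<1/\nu-1$ requires superpolynomially many samples or oracle calls. This holds even if computation is free and the predictor may call the oracle at test time (Theorem~\ref{thm:improper}). Hence the optimal ratio is $(1+o(1))/\nu$ as $\nu\to0$.
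\end{enumerate}

The algorithm rests on the fact that a clipped linear function is a difference of convex functions. We learn two convex polynomials. At test time we replace each of them by its minimum over the ball around the input, and threshold the difference after a linear correction. Over a ball, each of these minima is bounded above by its definition and bounded below by convexity. The result is a robustness certificate for both labels that is valid in any norm and concave in the learned parameters.

\subsection{Related Work}

The closest results are \cite{MGDS20}, whose oracle model we use, and \cite{DKM19,DKM20}, whose formulation of the agnostic problem we use. The learner of \cite{DKM20} is proper and achieves any constant ratio $\alpha>1$. Its running time is $2^{O(p/(\nu\gamma)^2)}\poly(d/\eps)$ for $2\leq p<\infty$, and $d^{O(1/(\nu\gamma)^2)}\poly(1/\eps)$ for $p=\infty$. For those norms their ratio is better than ours. Our lower bounds show that neither properness nor a ratio close to $1$ extends to general norms in the oracle model. The obstacle is not statistical, since robust empirical risk minimization over halfspaces succeeds with $O(d/\eps^2)$ samples in any norm \cite{CBM18}. This distinguishes our separation of proper from improper learning from the one in \cite{MHS19}.

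Without robustness, polynomial approximation of the sign function yields error $\OPT_\gamma+\eps$ \cite{KKMS08,SSS11} and makes no use of the oracle. However, attacking a polynomial threshold function is already hard in degree two \cite{ADV19}. Robust versions of polynomial regression are known for Euclidean perturbations under distributional assumptions. Lange and Vasilyan \cite{LV25} treat halfspaces under subgaussian log-concave marginals. Lange, Marcussen and Vasilyan \cite{LMV26} treat general classes under Gaussian marginals, and they too obtain local certificates from convex conditions on gradients.

Several of our ingredients are borrowed. Rounding with a random threshold is from \cite{KKMS08}. Fitting convex polynomials through a sum-of-squares condition on the Hessian is from \cite{MLB05}; see also \cite{HN10}. Pfrommer, Anderson, Piet and Sojoudi \cite{PAPS23} use the tangent plane of a convex score to certify \emph{one} class, and point out that this fails for a difference of convex functions. Our test-time minimization removes that obstacle. Searching the ball around a test point also appears, in inefficient form, in \cite{Tra22}. Our lower bounds follow the classical strategy of hiding part of a convex body from an oracle algorithm \cite{BF87}.

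\section{Problem Setup}

Let $d\geq2$ and $\Y=\{\pm1\}$. Let $\norm{\cdot}$ be a norm on $\R^d$ with unit ball $\B$ and dual norm $\norm{w}_*=\max_{x\in\B}\ip{w,x}$. The learner knows a number $b$ such that $\B$ lies between the centered Euclidean balls of radii $2^{-b}$ and $2^b$. All other access to the norm is through an oracle.

\begin{definition}[Separation Oracle]
On input $v\in\R^d$, the oracle $\SEP_\B$ either correctly reports that $v\in\B$, or returns a linear functional $u$ with $\ip{u,v}>1$ and $\ip{u,v'}\leq1$ for all $v'\in\B$.
\end{definition}

Our algorithm uses only whether or not $v\in\B$, while our lower bounds hold for the full oracle. Oracle calls and arithmetic operations have unit cost. We write $(a)_+=\max\{a,0\}$.

For a distribution $\D$ on $\B\times\Y$ and a predictor $h:\R^d\to\Y$, define
\[
\Risk_\rho(h;\D)=\Pr_{\D}\big[\exists z\in x+\rho\B:\ h(z)\neq y\big],
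\qquad
\OPT_\gamma=\inf_{\norm{w}_*\leq1}\Pr_\D\big[y\ip{w,x}\leq\gamma\big].
\]
As in \cite{MGDS20}, a point on the boundary of a halfspace counts as misclassified. By \cite[Lemma~4.2]{MGDS20},
\begin{equation}\label{eq:margin}
\Risk_\rho(h_w;\D)=\Pr_\D\big[y\ip{w,x}\leq\rho\norm{w}_*\big],
\end{equation}
so $\OPT_\gamma$ is the optimal robust risk of a halfspace at radius $\gamma$. Throughout, $\gamma,\nu\in(0,1)$ and
\[
\rho=(1-\nu)\gamma .
\]

\begin{definition}[Agnostic Robust Learning]
A learner has \emph{ratio} $\alpha$ if the following holds for every norm, every separation oracle for it, every $\D$ on $\B\times\Y$ and all $\eps,\delta\in(0,1)$. Given $\eps$, $\delta$, the oracle and i.i.d.\ examples from $\D$, with probability at least $1-\delta$ it returns a predictor $h$ with
\[
\Risk_\rho(h;\D)\leq\alpha\cdot\OPT_\gamma+\eps .
\]
The predictor may itself call the oracle. The learner is \emph{proper} if it always returns a halfspace $h_w$.
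\end{definition}

\paragraph{The Hinge Loss Baseline} For $\norm{w}_*\leq1$, $x\in\B$ and $a=y\ip{w,x}$, we have
\begin{equation}\label{eq:hinge}
\ind[a\leq\rho]\ \leq\ \frac{(\gamma-a)_+}{\nu\gamma}\ \leq\ \frac{1+\gamma}{\nu\gamma}\,\ind[a\leq\gamma].
\end{equation}
The middle term is bounded and convex in $w$. Minimizing its empirical mean over the dual unit ball therefore gives a polynomial-time proper learner of ratio $\frac{1+\gamma}{\nu\gamma}$.

\section{Agnostic Noise}

In this section we prove our main result, which removes the dependence of the ratio on $\gamma$.

\begin{theorem}\label{thm:main}
For all $\gamma,\nu,\xi\in(0,1)$ there is a learner that, for every norm given by $\SEP_\B$ and every distribution $\D$ on $\B\times\Y$, returns with probability at least $1-\delta$ a deterministic predictor $h$ with
\[
\Risk_{(1-\nu)\gamma}(h;\D)\leq\frac{1+\xi}{\nu}\,\OPT_\gamma+\eps .
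\]
The number of samples, the running time and the time to evaluate $h$ are all at most
$d^{O(1/(\xi\nu\gamma))}\cdot\poly(b,1/\eps,\log(1/\delta))$.
\end{theorem}

\paragraph{Norms that are covered} The theorem applies to all $\ell_p$ norms including $\ell_1$, to the nuclear and spectral norms of matrices, and to norms defined by linear programs, such as transportation norms. It also applies when the adversary may choose among several norm balls. In that case, take $\B$ to be the convex hull of their union. This does not change the robust risk of any halfspace \cite[Observation~3.1]{MGDS20}, and a predictor that is robust to the hull is robust to each ball.

\medskip
We use the following consequence of the ellipsoid method.

\begin{lem}[{see \cite[Theorem 4.3.13]{GLS88}}]\label{lem:opt}
Let $K\subseteq\R^n$ be a compact convex set with a membership oracle, lying between Euclidean balls of radii $r$ and $R$ about a known center. Let $f:\R^n\to\R$ be convex, $L$-Lipschitz on the ball of radius $2R$ about that center, and computable to any requested accuracy. A point of $K$ at which $f$ is within $\eta$ of $\min_Kf$ can be found deterministically with $\poly(n,\log(R/r),\log(2+LR/\eta))$ operations, oracle calls and evaluations of $f$.
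\end{lem}

The cited theorem returns a nearly feasible point, which becomes feasible after a small step toward the center. Taking $K=\B$ shows that dual norms can be computed efficiently to any accuracy.

The proof of Theorem~\ref{thm:main} has three parts. Lemma~\ref{lem:cert} gives a family of predictors with a concave robustness certificate. Lemma~\ref{lem:witness} shows that a low-degree member of the family is nearly as good as the best halfspace. Lemma~\ref{lem:body} shows that we can optimize over a set containing that member.

\subsection{Two convex functions yield a certificate for both labels}

A \emph{model} is a triple $\Phi=(A_{+1},A_{-1},v)$, where $A_{\pm1}:\R^d\to\R$ are convex and differentiable and $v\in\R^d$. Its \emph{score} at a point $z$ is
\begin{equation}\label{eq:score}
f_\Phi(z)=\min_{x'\in z+\rho\B}A_{+1}(x')\;-\min_{x'\in z+\rho\B}A_{-1}(x')\;-\;\ip{v,z}.
\end{equation}
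Its \emph{certificate} at an example $(x,y)$ is
\begin{equation}\label{eq:cert}
C_\Phi(x,y)=A_y(x)-A_{-y}(x)-y\ip{v,x}-\rho\norm{\nabla A_y(x)}_*-\rho\norm{\nabla A_y(x)-yv}_* .
\end{equation}
For intuition, take $\norm{w}_*=1$, $v=w$, and the (nonsmooth) hinges $A_y(x)=(\gamma+y\ip{w,x})_+$. Then $f_\Phi(z)$ is $\ip{w,z}$ clipped to $[-\nu\gamma,\nu\gamma]$. The clipping is what keeps badly mislabeled examples from dominating the loss.

\begin{lem}\label{lem:cert}
For every model $\Phi$, example $(x,y)$ and point $z\in x+\rho\B$, we have $y f_\Phi(z)\geq C_\Phi(x,y)$. Moreover, $C_\Phi(x,y)$ is a concave function of $\Phi$.
\end{lem}

\begin{proof}
For either label,
\[
yf_\Phi(z)=\min_{z+\rho\B}A_y-\min_{z+\rho\B}A_{-y}-y\ip{v,z}.
\]
Since $\B$ is symmetric, $x\in z+\rho\B$, so the second minimum is at most $A_{-y}(x)$. Write $z=x+\Delta$, and let the first minimum be attained at $z+\Delta'$, where $\Delta,\Delta'\in\rho\B$. With $g=\nabla A_y(x)$, convexity gives $A_y(z+\Delta')\geq A_y(x)+\ip{g,\Delta+\Delta'}$. Therefore
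\[
yf_\Phi(z)\geq A_y(x)-A_{-y}(x)-y\ip{v,x}+\ip{g,\Delta'}+\ip{g-yv,\Delta}\geq C_\Phi(x,y).
\]
For concavity, note that \eqref{eq:cert} is a linear function of $\Phi$ minus two norms of linear functions of $\Phi$.
\end{proof}

\subsection{Low-degree convex polynomials compete with every halfspace}

We need an approximation of the hinge that is convex on the whole real line. It comes from a Jackson-type kernel.

\begin{lem}\label{lem:poly}
For every $\zeta\in(0,1)$ there are real polynomials $\psi$ and $p$ of degree $O(1/\zeta)$ such that $\psi''=p^2$ and, for all $a\in[-1,1]$,
\[
0\leq\psi'(a)\leq1\qquad\text{and}\qquad|\psi(a)-(\gamma+a)_+|\leq\zeta .
\]
\end{lem}

\begin{proof}
Let $n$ be the least odd integer with $n\geq512/\zeta$, and let $T_n$ be the Chebyshev polynomial of degree $n$. Then $r(u)=T_n(u/2)/u$ is a polynomial. For $|u|\leq2$ we have $|T_n(u/2)|=|\sin(n\arcsin(u/2))|$ and $|u|/2\leq|\arcsin(u/2)|\leq|u|$. It follows that
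\[
|r(u)|\leq\min\{n,1/|u|\}\quad\text{for }|u|\leq2,
\qquad
|r(u)|\geq n/4\quad\text{for }|u|\leq1/n .
\]
The interval $[\gamma-1,\gamma+1]$ contains $[0,1]$ and is contained in $[-2,2]$. Hence
\[
Z:=\int_{-1}^1r(u+\gamma)^4\,du\geq\frac{n^3}{256},
\qquad
\int_{-1}^1|u+\gamma|\,r(u+\gamma)^4\,du\leq2n^2 .
\]
Set $p(u)=r(u+\gamma)^2/\sqrt Z$ and $\psi(a)=\int_{-1}^a(a-u)p(u)^2\,du$, so that $\psi''=p^2$. Let $U$ be a random variable with density $p^2$ on $[-1,1]$. For $a\in[-1,1]$ we have $\psi'(a)=\Pr[U\leq a]$ and $\psi(a)=\Ex(a-U)_+$. The latter differs from $(a+\gamma)_+$ by at most $\Ex|U+\gamma|\leq512/n\leq\zeta$.
\end{proof}

For the rest of this section, set $\zeta=\xi\nu\gamma/8$ and $\sigma=\nu\gamma-4\zeta$, and let $\psi$ be as in Lemma~\ref{lem:poly}. Note that
\begin{equation}\label{eq:ratio}
\frac\gamma\sigma=\frac{1}{\nu(1-\xi/2)}\leq\frac{1+\xi}{\nu}.
\end{equation}
Our surrogate loss is
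\[
\ell_\Phi(x,y)=\frac{\big(\sigma+2\zeta-C_\Phi(x,y)\big)_+}{2\sigma}.
\]
It is convex in $\Phi$ by Lemma~\ref{lem:cert}. For $\norm{w}_*\leq1$, let $\Phi_w$ be the model with $A_y(x)=\psi(y\ip{w,x})$ and $v=w$.

\begin{lem}\label{lem:witness}
If $\norm{w}_*\leq1$ and $(x,y)\in\B\times\Y$, then
$\ell_{\Phi_w}(x,y)\leq\frac\gamma\sigma\,\ind[y\ip{w,x}\leq\gamma]$.
\end{lem}

\begin{proof}
Let $a=y\ip{w,x}\in[-1,1]$. Then $\nabla A_y(x)=y\psi'(a)w$ and $\nabla A_y(x)-yv=y(\psi'(a)-1)w$. Since $0\leq\psi'(a)\leq1$, the dual norms of these two vectors add up to $\norm{w}_*\leq1$. Thus
\begin{align*}
C_{\Phi_w}(x,y)&\geq\psi(a)-\psi(-a)-a-\rho\\
&\geq(\gamma+a)_+-(\gamma-a)_+-a-\rho-2\zeta\\
&=\max\{-\gamma,\min\{a,\gamma\}\}-\rho-2\zeta .
\end{align*}
Since $\sigma+2\zeta=\gamma-\rho-2\zeta$, the quantity $\sigma+2\zeta-C_{\Phi_w}(x,y)$ is at most $0$ when $a>\gamma$, and it is always at most $2\gamma$.
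\end{proof}

Let $k=O(1/\zeta)$ be an integer with $k\geq1/\zeta$ and $2k\geq\deg\psi$, and put $T=(d+1)^{k}+b$.

\begin{lem}\label{lem:body}
In time $\poly(T)$ one can construct a convex body $\F$ of dimension $\poly(T)$, and a linear parametrization of models by the points of $\F$, with the following properties.
\begin{enumerate}
\item Every $\Phi_w$ with $\norm{w}_*\leq1$ is represented in $\F$.
\item Membership in $\F$ can be decided in time $\poly(T)$, and $\F$ lies between balls of radii $2^{-\poly(T)}$ and $2^{\poly(T)}$ about a known center.
\item For every $(x,y)\in\B\times\Y$, the loss $\ell_\Phi(x,y)$ is $2^{\poly(T)}$-Lipschitz in the parameters.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mu(x)$ be the vector of all monomials of degrees $1,\dots,k$, and let $J(x)$ be its Jacobian. Consider the pairs $(A,Q)$, with $A$ a polynomial of degree at most $2k$ and $Q$ a symmetric matrix, that satisfy the identity
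\begin{equation}\label{eq:sos}
\nabla^2A(x)=J(x)^\top QJ(x).
\end{equation}
These pairs form a linear space, described by $\poly(T)$ equations with small integer coefficients. Let $K$ be the cone of pairs with $Q\succeq0$. For every pair in $K$ the polynomial $A$ is convex on all of $\R^d$. We take $\F$ to be the intersection of $K\times K\times\R^d$ with a sufficiently large ball of radius $2^{\poly(T)}$, written in a rational basis of the underlying linear space. Membership then amounts to a norm bound and two tests of positive semidefiniteness.

To represent $\Phi_w$, let $P$ be the antiderivative of $p$ with $P(0)=0$. It has degree at most $k$, so $P(y\ip{w,x})=\ip{c,\mu(x)}$ for some vector $c$. Differentiating gives $J(x)^\top c=y\,p(y\ip{w,x})w$. Hence $A_y$ satisfies \eqref{eq:sos} with $Q=cc^\top$. The coefficients of $\psi$ and $p$ are at most $2^{O(k)}$ in absolute value, and $\norm{w}_2\leq2^b$. So all parameters are bounded by $2^{\poly(T)}$, which proves the first property.

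For the center, let $g_0\in\R$ and $g\in\R^d$ be independent standard Gaussians. Let $c(g_0,g)$ be the vector of nonconstant coefficients of $x\mapsto(g_0+\ip{g,x})^k$. By the same differentiation, \eqref{eq:sos} holds for
\[
A_0(x)=\Ex(g_0+\ip{g,x})^{2k},\qquad Q_0=\frac{2k(2k-1)}{k^2}\,\Ex\big[c(g_0,g)c(g_0,g)^\top\big].
\]
The entries of $c(g_0,g)$ are nonzero multiples of distinct monomials in $(g_0,g)$, so $Q_0$ is positive definite. Its entries are rationals of bit length $\poly(T)$, so its least eigenvalue is at least $2^{-\poly(T)}$. Two copies of $(A_0,Q_0)$, together with $v=0$, give the required center.

Finally, on $\B$ all monomials of degree at most $2k$ and their gradients are bounded by $2^{\poly(T)}$. Together with $\norm{\cdot}_*\leq2^b\norm{\cdot}_2$ and $1/\sigma\leq k$, this gives the third property.
\end{proof}

With these lemmas in hand, we can describe and analyze the learner.

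\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Training.} Draw a sample $S$ of size $m=\poly(T,1/\eps,\log(1/\delta))$. Using Lemmas~\ref{lem:opt} and~\ref{lem:body}, find $\hat\Phi\in\F$ that minimizes the convex function $\Ex_S\ell_\Phi$ to within $\eps/4$. Each evaluation of this objective requires $2m$ dual norms.

Fix $w$ with $\norm{w}_*\leq1$ and $\Pr_\D[y\ip{w,x}\leq\gamma]\leq\OPT_\gamma+\eps\sigma/(8\gamma)$. By Hoeffding's inequality and Lemma~\ref{lem:witness}, with probability at least $1-\delta/3$,
\[
\Ex_S\ell_{\Phi_w}\leq\frac\gamma\sigma\OPT_\gamma+\frac\eps4 .
\]
By Lemma~\ref{lem:body}, the $[0,1]$-valued functions $\min\{1,\ell_\Phi\}$, $\Phi\in\F$, have a uniform $\eps/16$-cover of size $2^{\poly(T)\log(2/\eps)}$. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta/3$, all their empirical means are within $\eps/4$ of their expectations. On these two events,
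\begin{equation}\label{eq:pop}
\Ex_\D\min\{1,\ell_{\hat\Phi}\}\leq\Ex_S\ell_{\hat\Phi}+\frac\eps4\leq\frac\gamma\sigma\OPT_\gamma+\frac{3\eps}4 .
\end{equation}

\emph{Prediction.} Both minimizations in \eqref{eq:score} are convex. By Lemma~\ref{lem:opt}, for $z\in2\B$ we can deterministically compute a number $\tilde f(z)$ with $|\tilde f(z)-f_{\hat\Phi}(z)|\leq\zeta$, in time $\poly(T)$. Points outside $2\B$ never occur as perturbations, and there we set $\tilde f=0$. Similarly, we can compute a number $\tilde C(x,y)$ with
\[
C_{\hat\Phi}(x,y)-2\zeta\leq\tilde C(x,y)\leq C_{\hat\Phi}(x,y)-\zeta .
\]
By Lemma~\ref{lem:cert}, $y\tilde f(z)\geq\tilde C(x,y)$ whenever $x\in\B$ and $z\in x+\rho\B$. For $t\in\R$, let $h^t(z)=+1$ if $\tilde f(z)>t$, and $h^t(z)=-1$ otherwise. If $\tilde C(x,y)>yt$, then $h^t$ equals $y$ on all of $x+\rho\B$. Consequently
\[
\Risk_\rho(h^t;\D)\leq e(t):=\Pr_\D\big[\tilde C(x,y)\leq yt\big].
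\]

\emph{Choosing the threshold.} If $t$ is uniform on $[-\sigma,\sigma]$, then for every $(x,y)$,
\[
\Pr_t\big[\tilde C(x,y)\leq yt\big]\leq\min\Big\{1,\frac{(\sigma-\tilde C(x,y))_+}{2\sigma}\Big\}\leq\min\{1,\ell_{\hat\Phi}(x,y)\}.
\]
So $\inf_te(t)$ is at most the right side of \eqref{eq:pop}. For each label, the events defining $e(t)$ are thresholds of one fixed real function. A fresh sample of size $O(\log(2/\delta)/\eps^2)$ therefore estimates all $e(t)$ to within $\eps/8$, with probability at least $1-\delta/3$. We find an empirical minimizer $\hat t$ by sorting and return $h^{\hat t}$. Its robust risk is at most $\frac\gamma\sigma\OPT_\gamma+\eps$, and \eqref{eq:ratio} completes the proof.
\end{proof}

\begin{remark}
The proof bounds the probability of the efficiently checkable event $\tilde C(x,y)\leq y\hat t$. Thus the guarantee of Theorem~\ref{thm:main} holds for the \emph{certified} robust risk.
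\end{remark}

\section{Oracle Lower Bounds}

In this section we show that the learner of Theorem~\ref{thm:main} has to be improper (Theorem~\ref{thm:proper}), and that its ratio is optimal up to an additive $1$ (Theorem~\ref{thm:improper}). Neither result uses a complexity assumption.

\begin{definition}
An \emph{$N$-query learner} is a randomized, computationally unbounded learner that draws at most $N$ examples, calls $\SEP_\B$ at most $N$ times, and returns a predictor that calls $\SEP_\B$ at most $N$ times on each input.
\end{definition}

Both proofs use a norm in which one secret linear functional is robust. Let $\Omega$ be a finite set of secrets with a probability measure $\mu$ of full support, and let $V$ be a $d$-dimensional space of functions $\Omega\to\R$. Write $\ip{u,v}=\Ex_{s\sim\mu}[u(s)v(s)]$ and $\norm{v}_\infty=\max_s|v(s)|$, and identify $V$ with $\R^d$ through an orthonormal basis. For $\beta\in(0,1)$ and $s\in\Omega$, define
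\begin{gather*}
W=\{u\in\R^\Omega:\ \Ex_\mu|u|\leq1,\ \norm{u}_\infty\leq1/\beta\},\\
\B_0=\{v\in V:\ \ip{u,v}\leq1\text{ for all }u\in W\},
\qquad
\B_s=\{v\in\B_0:\ |v(s)|\leq1\}.
\end{gather*}
The elements of $W$ are signed averages over many secrets. Each $\B_s$ is a symmetric convex body, and a fixed point of $\B_0$ lies in almost all of them.

\begin{observation}\label{obs:hide}
Let $\mu_{\min}=\min_s\mu(s)$ and $v\in V$.
\begin{enumerate}
\item[(a)] If $\norm{v}_\infty\leq1$, then $v\in\B_s$ for every $s$.
\item[(b)] If $v\in\B_0$, then $\Pr_{s\sim\mu}[v\notin\B_s]<\beta$.
\item[(c)] Each $\B_s$ lies between the Euclidean balls of radii $\mu_{\min}^{1/2}$ and $\mu_{\min}^{-1/2}$.
\end{enumerate}
\end{observation}

\begin{proof}
Part (a) is immediate. If $E=\{s:|v(s)|>1\}$ has measure at least $\beta$, then $u=\sign(v)\ind_E/\mu(E)$ lies in $W$ and $\ip{u,v}>1$. This proves (b). For (c), the bound $\Ex v^2\leq\mu_{\min}$ implies $\norm{v}_\infty\leq1$. Conversely, if $v\in\B_0$, then $u=\sign(v)$ shows that $\Ex|v|\leq1$, and so $\Ex v^2\leq\norm{v}_\infty\leq1/\mu_{\min}$.
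\end{proof}

\subsection{Proper learners cannot improve on the hinge loss}

\begin{theorem}\label{thm:proper}
For all $\gamma,\nu,\xi\in(0,1)$ there is $c>0$ such that the following holds for all large $d$. For every proper $N$-query learner with $N\leq2^{cd}$, there are a norm on $\R^d$ with $b=O(d)$, a separation oracle for it, and a distribution $\D$ on $\B\times\Y$, such that
\[
\OPT_\gamma\leq\frac{\nu\gamma}{1+\gamma}+\xi,
\qquad\text{while the output $h$ satisfies}\qquad
\Ex\Risk_\rho(h;\D)\geq1-\xi .
\]
\end{theorem}

A learner of ratio $\alpha$ has expected risk at most $\alpha\OPT_\gamma+\eps+\delta$. Taking $\xi,\eps,\delta$ to be small constants, we see that every proper learner of ratio $\alpha<\frac{1+\gamma}{\nu\gamma}$ needs $N=2^{\Omega(d)}$. This matches \eqref{eq:hinge} exactly. The distribution in the proof is fixed in advance, so additional samples do not help.

\begin{proof}
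The expression $\gamma'-\theta(1+\gamma')$ equals $\rho$ at $\gamma'=\gamma$ and $\theta=\frac{\nu\gamma}{1+\gamma}$. We can therefore fix $\theta\leq\frac{\nu\gamma}{1+\gamma}+\frac\xi2$ and $\gamma'\in(\gamma,1)$ for which its value $a$ lies in $(0,\rho)$. Put $\kappa=(\rho-a)/2$ and $\beta=\exp(-\xi\kappa^2d/8)$, and suppose that $N\leq\beta^{-1/2}$.

Let $\Omega=\{-1,\gamma'\}^d$. Under $\mu$ the coordinates are independent and equal $-1$ with probability $\theta$, so they have mean $a$. Let $V$ be spanned by the coordinate functions $e_i(s)=s_i$. Let $\D$ be uniform over the $2d$ examples $(ye_i,y)$. Draw $s^*\sim\mu$ and set $\B=\B_{s^*}$.

By Observation~\ref{obs:hide}, the examples lie in $\B$ and $b=O(d)$. Evaluation at $s^*$ is a functional of dual norm at most $1$. Hence $\OPT_\gamma$ is at most the fraction of coordinates of $s^*$ that equal $-1$, and this is at most $\theta+\xi/2$ with probability $1-o(1)$.

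Fix a separation oracle for $\B_0$, and let $\SEP_\B$ agree with it on all points outside $\B_0$. Run the learner with the oracle for $\B_0$. This run is independent of $s^*$. By Observation~\ref{obs:hide}(b), it coincides with the true run except with probability $N\beta$. Let $h_w$ be its output. If $w=0$, the risk is $1$. Otherwise, scale $w$ so that $\max_{v\in\B_0}\ip{w,v}=1$, and fix a maximizer. Except with probability $\beta$ the maximizer lies in $\B$, and then $\norm{w}_*=1$. In that case, by \eqref{eq:margin}, the robust risk is $1-|I|/d$, where $I=\{i:\ip{w,e_i}>\rho\}$.

We claim that $|I|<\xi d/2$. Otherwise let $v=\frac1{|I|}\sum_{i\in I}e_i$. Then $\norm{v}_\infty\leq1$, and Hoeffding's inequality gives $\Pr_\mu[|v(s)-a|>\kappa]\leq2e^{-|I|\kappa^2/2}\leq2\beta^2$. So for large $d$ and every $u\in W$,
\[
\ip{u,v}\leq a+\kappa+2\beta\leq\rho .
\]
This means that $v\in\rho\B_0$, contradicting $\ip{w,v}>\rho$.

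The expected risk, averaged over $s^*$, is thus at least $1-\xi/2-o(1)$. Therefore some $s^*$ satisfies both conclusions.
\end{proof}

\begin{remark}
If the output halfspace may have a bias term, the same proof gives expected risk at least $1/2-\xi$. Indeed, for $i\notin I$ no bias makes both $(e_i,+1)$ and $(-e_i,-1)$ robustly correct.
\end{remark}

\subsection{No efficient learner has ratio below $1/\nu-1$}

\begin{theorem}\label{thm:improper}
For all $\gamma\in(0,1/3]$, $\nu\in(0,1/2)$ and $\xi\in(0,1)$ there is $c>0$ such that the following holds for all large $d$. For every $N$-query learner with
\[
N\leq\exp\big(c\,(\log d/\log\log d)^2\big),
\]
there are a norm on $\R^d$ with $b\leq d$, a separation oracle for it, and a distribution $\D$ on $\B\times\Y$, such that
\[
\OPT_\gamma\leq\frac{\nu}{2(1-\nu)}+\xi,
\qquad\text{while the output $h$ satisfies}\qquad
\Ex\Risk_\rho(h;\D)\geq\frac12-\xi .
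\]
\end{theorem}

\begin{cor}
Fix $\gamma\in(0,1/3]$ and $\nu\in(0,1/2)$. Let $\alpha^*$ be the infimum of the ratios of learners whose training and prediction take time $\poly(d,b,1/\eps,\log(1/\delta))$. Then
\[
\frac1\nu-1\ \leq\ \alpha^*\ \leq\ \frac1\nu .
\]
In particular, no constant ratio is efficiently achievable at the full radius $\gamma$.
\end{cor}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}. If $\alpha<1/\nu-1$, then $\alpha\big(\frac{\nu}{2(1-\nu)}+\xi\big)+\eps+\delta<\frac12-\xi$ for small constants $\xi,\eps,\delta$, so Theorem~\ref{thm:improper} rules out ratio $\alpha$. A learner for the full radius is also a learner for every $\nu>0$, which gives the last claim.
\end{proof}

The idea of the proof is to pair each example with a \emph{decoy}, which looks like an example of the opposite class but is not in the support of $\D$. We add to $\B$ a spike that puts the midpoint of the pair within distance $\rho$ of both. Lemma~\ref{lem:spread} will show that a spike is invisible to an algorithm that does not know the decoy. At test time the predictor may discover both members of the pair, but Lemma~\ref{lem:decoy} will show that it cannot tell which one is real.

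\paragraph{Parameters} Choose $\gamma'\in(\gamma,1)$ and $\rho'\in(0,\rho)$ close enough to $\gamma$ and $\rho$ that
\[
\theta:=\frac{\gamma'-\rho'}{2\rho'}<\min\Big\{\frac12,\ \frac{\nu}{2(1-\nu)}+\frac\xi2\Big\}.
\]
Then choose $\eta>0$ with
\begin{equation}\label{eq:eta}
\rho'(1+4\eta)\leq\rho\qquad\text{and}\qquad\gamma'-4\rho'\eta>\gamma .
\end{equation}
Let $G$ be a standard Gaussian, and pick $a_0$ with $\Pr[G>a_0]=\theta+\xi/4$. Let $\varphi$ be the continuous ramp that is $0$ up to $a_0$, linear on $[a_0,a_1]$, and $1$ afterwards. By the intermediate value theorem we can choose $a_1$ so that $\Ex\varphi(G)=\theta$. Let $I=\{a:|\varphi(a)-\theta|\leq\eta\}$ and $p_0=\Pr[G\in I]>0$. All of these are constants, and asymptotic notation below may depend on them.

Let $q=\lfloor c_0(\log d/\log\log d)^2\rfloor$ for a small constant $c_0>0$, and put
\[
M=2^q,\qquad n=4q^5,\qquad\beta=q^2/M .
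\]
We will prove the theorem for $N\leq2^{q/2}$. Let $\Omega$ be a set of $M$ unit vectors in $\R^n$ with $|s\cdot s'|\leq q^{-2}$ for $s\neq s'$, and let $\mu$ be uniform. Such a set exists: for normalized random sign vectors, each pair fails with probability at most $2e^{-2q}$, and $M^2e^{-2q}<1$.

Jackson's theorem states that an $L$-Lipschitz function on $[-R,R]$ is uniformly approximated to within $O(LR/k)$ by a polynomial of degree $k$. Applying it to $\eta/2+(1-\eta)\varphi$, we obtain a polynomial $P$ of degree $O(\sqrt q)$ with
\[
0\leq P\leq1\quad\text{and}\quad|P-\varphi|\leq\eta\qquad\text{on }[-2\sqrt q,2\sqrt q].
\]
For $t\in\R^n$, define functions on $\Omega$ by $P_t(s)=P(t\cdot s)$ and $\varphi_t(s)=\varphi(t\cdot s)$. The constants and all the $P_t$ lie in a space of dimension at most $(n+1)^{\deg P}=2^{O(\sqrt q\log q)}$. This is at most $d$ when $c_0$ is small. Since $d\leq M$ for large $d$, we can enlarge this space to a space $V\subseteq\R^\Omega$ of dimension exactly $d$.

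Let $\Ga$ be the standard Gaussian law on $\R^n$, and let $\Ga_s$ be $\Ga$ conditioned on $t\cdot s\in I$. The density of $\Ga_s$ with respect to $\Ga$ is at most $1/p_0$.

\begin{lem}\label{lem:spread}
For every $u\in W$, $\ \Pr_{t\sim\Ga}\big[|\ip{u,\varphi_t-\theta}|>\eta\big]\leq2e^{-\Omega(q^2)}$.
\end{lem}

\begin{proof}
The function $F(t)=\ip{u,\varphi_t-\theta}$ is continuous and piecewise linear, and it has mean zero. Let $L$ be the slope of the ramp. Wherever the gradient of $F$ exists, it has the form $\sum_sc_ss$ with $|c_s|\leq L|u(s)|/M$. Thus $\sum_s|c_s|\leq L$ and $\max_s|c_s|\leq L/q^2$, and so
\[
\Big\lVert\sum_sc_ss\Big\rVert_2^2\leq\sum_sc_s^2+q^{-2}\Big(\sum_s|c_s|\Big)^2\leq\frac{2L^2}{q^2}.
\]
A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\eta$ with probability at most $2e^{-\eta^2/(2\Lambda^2)}$ \cite[Theorem~5.6]{BLM13}. The lemma follows with $\Lambda^2=2L^2/q^2$.
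\end{proof}

\begin{lem}\label{lem:decoy}
The total variation distance between $\frac1M\sum_s\Ga_s$ and $\Ga$ is $O(1/q)$.
\end{lem}

\begin{proof}
Let $D_s(t)=\ind[t\cdot s\in I]/p_0$. Under $\Ga$ it has mean $1$ and variance at most $1/p_0$. Expanding in Hermite polynomials gives $|\mathrm{Cov}(D_s,D_{s'})|\leq|s\cdot s'|/p_0$. The density $\frac1M\sum_sD_s$ of the mixture therefore has variance at most $(1/M+q^{-2})/p_0$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\paragraph{The random instance} Draw $s^*\sim\mu$. Given $s^*$, draw for each $j\in[M]$ a uniform label $y_j$ and vectors $t_j\sim\Ga$ and $t_j'\sim\Ga_{s^*}$, all independently. Define the following elements of $V$:
\[
x_j=y_j(\gamma'-4\rho'P_{t_j}),\qquad
z_j=2\rho'y_j(P_{t_j'}-P_{t_j}),\qquad
g_j=\frac{\gamma'-2\rho'P_{t_j}-2\rho'P_{t_j'}}{\rho}.
\]
The decoy of $x_j$ is $-y_j(\gamma'-4\rho'P_{t_j'})$, the midpoint of the pair is $z_j$, and the spike is $g_j$. Let $\D$ be uniform over the examples $(x_j,y_j)$, and let
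\[
\B=\conv\big(\B_{s^*}\cup\{\pm g_j:j\in[M]\}\big).
\]
Since $x_j-z_j=\rho y_jg_j$, we have $z_j\in x_j+\rho\B$.

Call the instance \emph{good} if both of the following hold:
\begin{itemize}
\item $|t_j\cdot s|\leq2\sqrt q$ and $|t_j'\cdot s|\leq2\sqrt q$ for all $j$ and $s$;
\item at most a $\theta+\xi/2$ fraction of the indices $j$ have $t_j\cdot s^*>a_0$.
\end{itemize}
The first condition fails with probability at most $4M^2e^{-2q}/p_0=o(1)$. The second fails with probability $o(1)$ by Hoeffding's inequality.

\begin{lem}\label{lem:good}
In a good instance, $\D$ is supported on $\B\times\Y$, one may take $b=O(q)$, and $\OPT_\gamma\leq\frac{\nu}{2(1-\nu)}+\xi$. Moreover, for every $u\in W$ and $j\in[M]$,
\begin{equation}\label{eq:spike}
|\ip{u,\varphi_{t_j'}-\theta}|\leq\eta\quad\Longrightarrow\quad|\ip{u,g_j}|\leq1 .
\end{equation}
\end{lem}

\begin{proof}
All $P_{t_j}$ and $P_{t_j'}$ take values in $[0,1]$. Hence $\norm{x_j}_\infty\leq\max\{\gamma',4\rho'-\gamma'\}\leq1$, where we used $4\rho'-\gamma'<3\gamma\leq1$. So $x_j\in\B$. Since $\gamma'=\rho'+2\rho'\theta$, we can write
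\[
\rho g_j=\rho'(1-2P_{t_j})-2\rho'(P_{t_j'}-\theta).
\]
In particular $\norm{g_j}_\infty\leq3$, and Observation~\ref{obs:hide}(c) gives $b=O(q)$.

Let $\lambda$ be any linear functional on $\R^\Omega$ with $|\lambda(v)|\leq\norm{v}_\infty$ for all $v$, and with $|\lambda(\varphi_{t_j'}-\theta)|\leq\eta$. Since $\norm{P_{t_j'}-\varphi_{t_j'}}_\infty\leq\eta$, the identity above and \eqref{eq:eta} give
\[
\rho|\lambda(g_j)|\leq\rho'+4\rho'\eta\leq\rho .
\]
Taking $\lambda=\ip{u,\cdot}$ proves \eqref{eq:spike}. We may also take $\lambda$ to be evaluation at $s^*$, for every $j$, because $t_j'\cdot s^*\in I$. So evaluation at $s^*$ has dual norm at most $1$. Whenever $t_j\cdot s^*\leq a_0$, we have $y_jx_j(s^*)\geq\gamma'-4\rho'\eta>\gamma$. Hence $\OPT_\gamma\leq\theta+\xi/2$, which is at most the claimed bound.
\end{proof}

\paragraph{The oracle} For each $g\in V$, fix a separation oracle $\Or_g$ for $\conv(\B_0\cup\{\pm g\})$, independently of the instance. By the bipolar theorem, every functional on $V$ that is at most $1$ on $\B_0$ has the form $\ip{u,\cdot}$ with $u\in W$. We may therefore assume that all functionals returned by these oracles are elements of $W$. Whenever $\Or_g$ accepts a point $v$, fix a \emph{witness} $v^0\in\B_0$ with $v\in\conv\{v^0,g,-g\}$. Note that $\Or_0$ is an oracle for $\B_0$.

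On input $v$, the oracle $\SEP_\B$ first forms a \emph{proposal}. If $\Or_0(v)$ is a functional $u$ with $|\ip{u,g_j}|>1$ for some $j$, the proposal is $\Or_{g_j}(v)$ for the least such $j$. Otherwise the proposal is $\Or_0(v)$. If the proposal is a correct answer for $\B$, the oracle returns it. If not, it returns any correct answer.

\begin{proof}[Proof of Theorem~\ref{thm:improper}]
Draw the instance, $N$ uniform training indices, and an independent uniform test index $J$. In the \emph{real run}, we train the learner and evaluate its predictor at $z_J$, answering all of the at most $2N$ queries with $\SEP_\B$. In the \emph{simulated run} we use the same randomness, but answer each query $v$ as follows. If $\Or_0(v)$ is a functional $u$ with $|\ip{u,g_J}|>1$, we return $\Or_{g_J}(v)$. Otherwise we return $\Or_0(v)$.

The probability that $J$ is a training index is at most $N/M=o(1)$. For the next two steps, condition on any choice of indices for which it is not.

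\emph{Step 1: the simulated run cannot predict $y_J$.} Let $(t^+,t^-)=(t_J,t_J')$ if $y_J=+1$, and $(t^+,t^-)=(t_J',t_J)$ otherwise. Then
\[
z_J=2\rho'(P_{t^-}-P_{t^+}),\qquad \rho g_J=\gamma'-2\rho'(P_{t^+}+P_{t^-}).
\]
So the entire simulated run is determined by the \emph{view}, which consists of the learner's coins, the training examples, and $(t^+,t^-)$.

The coins, the training sample, $y_J$, $t_J$ and the pair $(s^*,t_J')$ are mutually independent. By Lemma~\ref{lem:decoy}, replacing the law of $t_J'$ by $\Ga$ changes the probability of a correct prediction by $O(1/q)$. After this replacement $t_J$ and $t_J'$ are i.i.d., so the view is independent of $y_J$. The simulated prediction is therefore wrong with probability at least $1/2-o(1)$.

\emph{Step 2: the two runs agree with probability $1-o(1)$.} We define two bad events in terms of the simulated run.

Let $E_1$ be the event that some accepted query has its witness outside $\B_{s^*}$. The law of $(s^*,t_J')$ has density at most $1/p_0$ with respect to $\mu\times\Ga$. Under the product law, $s^*$ is independent of the view. Observation~\ref{obs:hide}(b) then gives
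\[
\Pr[E_1]\leq2N\beta/p_0=o(1).
\]

Let $E_2$ be the event that for some query $v$, some functional $u\in\{\Or_0(v),\Or_{g_J}(v)\}$ and some $j\neq J$, we have $|\ip{u,\varphi_{t_j'}-\theta}|>\eta$. There are at most $4N$ such functionals, and the view determines them. Given $s^*$ and the view, each $t_j'$ with $j\neq J$ still has law $\Ga_{s^*}$. By Lemma~\ref{lem:spread},
\[
\Pr[E_2]\leq4NM\cdot2e^{-\Omega(q^2)}/p_0=o(1).
\]

Suppose that the instance is good and neither event occurs, and let $v$ be a query of the simulated run. By \eqref{eq:spike}, any functional $u\in\{\Or_0(v),\Or_{g_J}(v)\}$ satisfies $|\ip{u,g_j}|\leq1$ for all $j\neq J$. The proposal of $\SEP_\B$ at $v$ is therefore the simulated answer. We check that it is correct for $\B$.

If it is a functional $u$, then $\ip{u,v}>1$, and $u$ is at most $1$ on $\B_0\supseteq\B_{s^*}$. By the definition of the simulation, it also satisfies $|\ip{u,g_J}|\leq1$. Hence it is at most $1$ on all of $\B$. If instead it accepts $v$, then $v\in\conv\{v^0,g_J,-g_J\}$ with $v^0\in\B_{s^*}$, and so $v\in\B$. In both cases $\SEP_\B$ returns the proposal. By induction on the queries, the two runs coincide.

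\emph{Conclusion.} With probability at least $1/2-o(1)$, the instance is good and the real predictor misclassifies $z_J$. Recall that $z_J\in x_J+\rho\B$, and that $J$ is uniform and independent of the instance and of the real training phase. It follows that
\[
\Ex\big[\ind[\text{good}]\cdot\Risk_\rho(h;\D)\big]\geq\frac12-o(1).
\]
For large $d$, some good instance therefore has expected robust risk at least $1/2-\xi$. Lemma~\ref{lem:good} supplies its other properties.
\end{proof}

\section{Conclusion}

We showed that a separation oracle suffices to learn robust halfspaces under agnostic noise in every norm, in polynomial time for every constant radius. Giving up a $\nu$ fraction of the radius buys an approximation ratio of $1/\nu$, and no efficient learner in this model achieves a ratio below $1/\nu-1$. Proper learning suffices in the realizable setting of \cite{MGDS20}, but here it loses a further factor of $1+1/\gamma$.

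Some questions remain. We have not closed the additive gap of $1$, and in particular we do not know whether $\OPT_\gamma+\eps$ is efficiently achievable at radius $\gamma/2$. Our lower bound for improper learners is quasi-polynomial, so a quasi-polynomial learner with a better ratio is not excluded. Finally, both lower bounds concern oracle access, and it would be interesting to match them for explicit norms under standard complexity assumptions.

\end{document}
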